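\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Clocked Fully Distributed Consensus Protocols with Linear Noise Bounds: Existence for Leader-follower Graphs and an Obstruction for Strongly Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a consensus protocol designed without knowledge of the graph can have the robustness properties of a linear protocol tuned to the graph. The agents are identical, linear, stabilizable and detectable, and the directed graph is fixed. Each agent knows its model and a common clock, measures one noisy weighted average of relative outputs, and exchanges no messages. For leader-follower graphs with a spanning tree rooted at the leader, one adaptive protocol is shown to give exponential input-to-state stability with an exactly linear bound on the consensus error, the control inputs and the adaptive gains. The disturbances may be unmatched, and no bound on them or on the noise is needed. The decay rate is independent of the graph, while the multiplicative constant is not. On each graph, sufficiently small delays, clock offsets and unmodeled dynamics are tolerated from all initial conditions. For the class of strongly connected graphs, a deterministic protocol common to all agents can provide a linear bound if and only if the agents have no eigenvalue with positive real part.
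\end{abstract}

\section{Introduction}

Networks of vehicles, sensors and generators are expected to cooperate although each member observes only a few others. The basic task in such a network is consensus, in which the agents must agree on a common trajectory through local interaction \cite{olfati,ren}.

For general linear agents with relative state measurements, consensus is reached by a linear protocol whose coupling gain exceeds a threshold set by the Laplacian spectrum \cite{li2010}. The error dynamics are then linear and exponentially stable. Initial conditions are forgotten, errors and inputs are proportional to the disturbances and the noise, and small delays or modeling errors do no harm. The threshold, however, is global information. Fully distributed protocols avoid it by adapting the gains. They were obtained for undirected graphs in \cite{li2013} and for directed leader-follower graphs in \cite{li2015}.

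Adaptation brings back the robustness difficulties of classical adaptive control \cite{rohrs,ioannou}. Li and Duan \cite{source} observed that the gains of \cite{li2015} drift under disturbances. They added a $\sigma$ modification and obtained ultimate boundedness, both for leader-follower graphs and for strongly connected graphs. Unmatched disturbances were treated in \cite{lvrobust}, and other laws with decaying gains in \cite{knotek}. The $\sigma$ modification gives up exact consensus. Output feedback protocols for directed graphs were designed in \cite{lvoutput}, with observer states sent between neighbors. The recent dead-zone protocols of \cite{stoorvogel} reach a prescribed tolerance under bounded disturbances. Their gains never decrease, measurement noise is not considered, and the version without message exchange requires minimum-phase agents of relative degree one. For a single uncertain plant, adaptive controllers with exponential stability and a linear noise bound are known \cite{miller}. To our knowledge, no such bound has been available for a communication-free, fully distributed protocol for exponentially unstable agents, even with relative state measurements.

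In this paper we determine when such a bound is possible, for both graph classes of \cite{source}. Throughout, the agents are identical, stabilizable and detectable, and the graph is fixed. The agents share a clock, and each normalizes its measurement by its own in-degree.

For leader-follower graphs with a spanning tree rooted at the leader, a linear bound is always possible (Theorem \ref{thm1}). The protocol uses only noisy relative outputs and needs no condition on zeros or relative degree. Consensus is exact when the disturbances vanish, and the gains forget the past exponentially. Each graph therefore has positive robustness margins that do not shrink as the initial conditions grow (Corollaries \ref{cor1} and \ref{cor2}).

For strongly connected graphs the answer is different. If the agents are exponentially unstable, no deterministic protocol common to all agents has a linear bound on every such graph, however nonlinear or time-varying it may be. For all other agents there is one (Theorem \ref{thm2}).

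The main idea is to drive each adaptive gain by the agent's own control action. During one part of each period, all followers push in the same input direction. The amount by which a follower can push then grows geometrically from period to period, until it reaches the level that the graph requires, and it cannot overshoot that level.

Several ingredients have precedents. Adaptation based on the applied control is used in sliding mode control \cite{utkin}. The no-overshoot property is akin to the minimality of the reflection map in \cite{harrison} and to the least action principle for sandpiles \cite{fey}. Difference quotients on several windows are used for robust differentiation in \cite{seeber}, and periodic open-loop corrections are used for consensus in \cite{zhao}. No result of these works is needed in the proofs.

Section II fixes the notation and gives two lemmas. Sections III and IV treat leader-follower graphs and strongly connected graphs. Section V contains a design example, and Section VI concludes.

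\section{Mathematical Preliminaries}

The symbol $|\cdot|$ denotes the maximum norm of a vector and the induced norm of a matrix. Inequalities between vectors or matrices are entrywise. The vector of ones is $\one$, the Kronecker product is $\otimes$, and $\mathrm{sat}(s)=\min\{1,\max\{0,s\}\}$. The operator $\mathcal I$ is integration from time zero. For a signal $v$ and $\lambda>0$, let
$$\|v\|_{\lambda,t}=\sup_{0\le s\le t}\ee^{-\lambda(t-s)}|v(s)|.$$

A directed graph $\mathcal G$ is described by weights $a_{ij}\ge0$ with $a_{ii}=0$. There is an edge from $j$ to $i$, and $j$ is a neighbor of $i$, when $a_{ij}>0$. The weights are normalized so that $\sum_ja_{ij}=1$ whenever $i$ has a neighbor. An agent achieves this by dividing its measurement by its own in-degree.

A leader-follower graph has vertices $0,1,\dots,N$, and the leader $0$ has no neighbor. We put $W=[a_{ij}]_{i,j=1}^N$ and $L=I-W$.

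\begin{lemma}\label{lemG}
Suppose that every follower can be reached from the leader by a directed path. Then $G\triangleq L^{-1}=\sum_{j\ge0}W^j\ge I$, and $h\triangleq G\one\ge\one$. Moreover, $G(I+W)\le2G$, and $(I+W)^N\ge\kappa G$ for some $\kappa>0$.
\end{lemma}

\begin{IEEEproof}
Every row sum of $W^N$ is less than one, so the series converges. It gives $GW=G-I$. If $G_{ij}>0$, then $(W^l)_{ij}>0$ for some $l<N$, and hence $((I+W)^N)_{ij}>0$.
\end{IEEEproof}

The second lemma is a standard consequence of exponential dichotomy.

\begin{lemma}\label{lemU}
Suppose that $A$ has an eigenvalue with positive real part. There is $\epsilon_*>0$ with the following property. For every $\beta\ge0$ there is $\zeta_0$ such that no bounded solution of $\dot\zeta=A\zeta+Bv$, $\zeta(0)=\zeta_0$, satisfies
$$|v(t)|\le\epsilon_*\sup_{s\le t}|\zeta(s)|+\beta\quad\text{for all }t\ge0.$$
\end{lemma}

\begin{IEEEproof}
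Take $\mu>0$ smaller than all positive real parts of eigenvalues of $A$. Then $A-\mu I$ has no imaginary eigenvalue, and its unstable subspace is nontrivial. Let $\zeta_0$ lie in that subspace, and suppose that $\zeta$ is such a bounded solution. Integrate the stable component of $\ee^{-\mu t}\zeta$ forward from $0$ and the unstable component backward from $\infty$. For $Z=\sup_t\ee^{-\mu t}|\zeta(t)|$ this gives
$$Z\le\gamma\sup_t\ee^{-\mu t}|v(t)|\le\gamma(\epsilon_*Z+\beta),$$
where $\gamma>0$ depends only on $A$, $B$ and $\mu$. With $\epsilon_*=1/(2\gamma)$ we get $|\zeta_0|\le2\gamma\beta$. Any larger $\zeta_0$ in the subspace has the stated property.
\end{IEEEproof}

\section{Linearly Robust Adaptive Protocols for Leader-follower Graphs}

\subsection{Problem Formulation and Motivation}

The agents and their measurements are
\begin{equation}\label{agents}
\dot x_i=Ax_i+Bu_i+\omega_i,\qquad
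y_i=C\xi_i+\nu_i,\qquad
\xi_i=\sum_ja_{ij}(x_i-x_j).
\end{equation}
Here $x_i\in\mathbf R^n$ is the state, $u_i$ the control input, $\omega_i$ a disturbance and $\nu_i$ the measurement noise.

{\it Assumption 1:} The signals $\omega_i$ and $\nu_i$ are measurable and bounded on bounded intervals.

We write $\delta(t)=\max_i\max\{|\omega_i(t)|,|\nu_i(t)|\}$. In this section agent $0$ is a leader with $u_0=0$. An unknown leader input can be included in $\omega_0$.

{\it Assumption 2:} Every follower can be reached from the leader by a directed path in $\mathcal G$.

The consensus error $e$ is the stack of the vectors $e_i=x_i-x_0$, $i=1,\dots,N$, so that $\xi=(L\otimes I)e$.

By a \emph{protocol} we mean a deterministic causal rule that produces $u_i$ from $y_i$ and an initial state $z_i(0)$. The rule is the same for all controlled agents. It may depend on $(A,B,C)$ and on the time $t$, but not on the graph or the disturbances.

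\begin{definition}\label{def1}
A protocol is \emph{linearly robust} on a class of graphs if, for each graph in the class, there are $M,\lambda>0$ with the following property. For all initial states and all signals satisfying Assumption 1, the closed loop has a unique solution on $[0,\infty)$, and
\begin{equation}\label{goal}
|e(t)|+|u(t)|\le M\big[\ee^{-\lambda t}(|e(0)|+|z(0)|)+\|\delta\|_{\lambda,t}\big],\qquad t\ge0.
\end{equation}
\end{definition}

A linear protocol tuned to a known graph satisfies \eqref{goal} on that graph. For $C=I$, the protocol of \cite{source} reads
\begin{equation}\label{sigma}
u_i=-c_i(1+y_i^TQy_i)^3B^TQy_i,\qquad
\dot c_i=-\varphi_i(c_i-1)+y_i^TQBB^TQy_i,
\end{equation}
where $A^TQ+QA+I-QBB^TQ=0$. It fails \eqref{goal} for large signals, since $u_i$ grows like the seventh power of the noise. It can also fail for small signals. Take $A=2$ and $B=1$, so that $Q=2+\sqrt5$. Let each of three followers observe the leader and the other two with equal weights. Near $e=0$, $c=\one$, equal errors obey $\dot e_i=(2-Q/3)e_i$ to first order, and consensus is unstable.

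The difficulty is not special to \eqref{sigma}. Let each of $N$ followers observe all other agents with weight $1/N$. Equal errors then give $\xi_i=e_i/N$. If $A$ is exponentially unstable, Lemma \ref{lemU} shows that a rule satisfying $|u_i(t)|\le\gamma\sup_{s\le t}|y_i(s)|+\beta$ fails for large $N$. Thus the map from $y_i$ to $u_i$ must have infinite gain, while the closed loop must have finite gain from $\nu_i$ to $u_i$.

\subsection{A Protocol with Control-driven Adaptation}

We first take $(A,B,C)$ controllable and observable. The general case is reduced to this one in the proof of Theorem \ref{thm1}. Choose vectors $b$ and $f$ such that
$$g(s)=f^TC(sI-A)^{-1}Bb$$
is not identically zero, and let $r\ge1$ be its relative degree. Set
\begin{equation}\label{const}
T=2n+6,\qquad \Phi=\ee^{AT},\qquad \Lambda=1+3(n+1)|\Phi|,\qquad \theta=\frac1{16\Lambda}.
\end{equation}

Period $k$ is the interval $[kT,(k+1)T)$, and $t_k=kT+1$. Follower $i$ enters this period with two numbers $z_i=(q_i^k,c_i^k)$. The initial values $q_i^0>0$ and $c_i^0\ge0$ are arbitrary. The period consists of a unit interval with $u_i=0$, then $n+2$ \emph{slots} of length two, numbered $l=0,\dots,n+1$, and finally a unit correction interval.

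In a slot, with local time $t\in[0,2]$, the input is
$$u_i=b\,\dot d_i,$$
where the scalar $d_i$ starts at zero, is nondecreasing on $[0,1]$, and is constant on $[1,2]$. We call $d_i$ the displacement and write $w=Wd$.

{\it 1) Measurements.} All inputs vanish during the unit interval before the start $t_*$ of a slot. Follower $i$ computes
\begin{equation}\label{obs}
\hat\xi_i(t_*)=\ee^{A}\Big(\int_0^1\ee^{A^Ts}C^TC\ee^{As}ds\Big)^{-1}\int_0^1\ee^{A^Ts}C^Ty_i(t_*-1+s)\,ds .
\end{equation}
Let $\mathcal F$ be the strictly proper filter $1/(s^{r+1}g(s))$, started from rest in each slot. It may be unstable, but it runs for only two time units. In local time, the follower forms
\begin{equation}\label{psi}
\psi_i=\mathcal I^rd_i-\mathcal F\big[f^T\big(y_i(t_*+\cdot)-C\ee^{A\,\cdot}\hat\xi_i(t_*)\big)\big].
\end{equation}
Both $\psi_i$ and $w_i$ are extended by zero to $t<0$. For $j\ge0$ define the difference quotient
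\begin{equation}\label{diff}
\bar w_i^j(t)=(r2^j)^r\sum_{\ell=0}^r(-1)^\ell\binom r\ell\psi_i\Big(t-\frac{\ell\,2^{-j}}r\Big).
\end{equation}
Put $\hat w_i^0=\bar w_i^0$. For $j\ge1$, let $\hat w_i^j(t)$ be the point nearest to $\bar w_i^j(t)$ in the interval
\begin{equation}\label{clip}
\big[\hat w_i^{j-1}(t)-c_i^k2^{-j},\ \hat w_i^{j-1}(t)+c_i^k2^{-j}\big].
\end{equation}

{\it 2) Displacements.} At time $t_k$ the follower sets $\hat\xi_i^k=\hat\xi_i(t_k)$ and
\begin{equation}\label{loads}
p_i^k=q_i^k+2|\hat\xi_i^k|,\qquad m_i^0=p_i^k,\qquad m_i^l=p_i^k+\hat\xi_{il}^k,\quad l=1,\dots,n,
\end{equation}
where $\hat\xi^k_{il}$ is the $l$-th entry of $\hat\xi_i^k$. Note that
\begin{equation}\label{mbound}
\tfrac12p^k\le m^l\le\tfrac32p^k,\qquad l=0,\dots,n.
\end{equation}
Let $J_i$ be the least $j\ge0$ with $c_i^k2^{-j}\le\theta p_i^k$, and write $\hat w_i=\hat w_i^{J_i}$. In slot $l\le n$ the displacement obeys
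\begin{equation}\label{ramp}
\dot d_i=c_i^k\,\mathrm{sat}\Big(\frac{m_i^l+\hat w_i-d_i}{\theta p_i^k}\Big),\qquad 0\le t<1,
\end{equation}
and its final value is denoted by $D_i^l$. In slot $n+1$ the follower uses $\dot d_i=p_i^k$ on $[0,1)$ and records $\pi_i^k=\bar w_i^0(2)$.

{\it 3) Correction.} Let $\hat e_i\in\mathbf R^n$ have the entries $D_i^l-D_i^0$, $l=1,\dots,n$. With $\bar t=(k+1)T$, the input on $[\bar t-1,\bar t)$ is
\begin{equation}\label{corr}
u_i(t)=-B^T\ee^{A^T(\bar t-t)}\Big(\int_0^1\ee^{As}BB^T\ee^{A^Ts}ds\Big)^{-1}
\Big(\ee^{A(T-1)}\hat e_i+\int_{t_k}^{\bar t-1}\ee^{A(\bar t-s)}Bu_i(s)\,ds\Big).
\end{equation}
It cancels the effect of the displacements and removes the estimated error $\hat e_i$.

{\it 4) Adaptation.} The two stored numbers are updated by
\begin{equation}\label{adapt}
q_i^{k+1}=\tfrac18\big(p_i^k+|\pi_i^k|\big),\qquad
c_i^{k+1}=4\Lambda\big(p_i^k+D_i^0\big).
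\end{equation}

By induction $p_i^k>0$, so each $J_i$ is finite. Within a slot, the right side of \eqref{ramp} is a causal and globally Lipschitz functional of the trajectories. Picard iteration therefore gives a unique solution, slot by slot, on $[0,\infty)$.

\begin{theorem}\label{thm1}
A linearly robust protocol for the class of graphs satisfying Assumption 2 exists if and only if $(A,B)$ is stabilizable and $(C,A)$ is detectable.

More precisely, let $\lambda>0$ be such that every uncontrollable or unobservable eigenvalue has real part less than $-\lambda$. Build the protocol \eqref{const}--\eqref{adapt} from the controllable and observable part of $(A,B,C)$, with the time unit chosen so that a period lasts $(\ln2)/\lambda$. Run it on a common clock. Then for each graph satisfying Assumption 2 there is $M$ such that, under Assumption 1 and for all initial states,
\begin{equation}\label{main}
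|e(t)|+|u(t)|+|z(t)|\le M\big[\ee^{-\lambda t}(|e(0)|+|z(0)|)+\|\delta\|_{\lambda,t}\big],\qquad t\ge0.
\end{equation}
\end{theorem}

The proof needs two lemmas about a single slot. Let $\delta_k$ be the supremum of $\delta$ on $[kT,t_{k+1}]$. In a slot,
$$\dot\xi_i=A\xi_i+Bb(\dot d_i-\dot w_i)+\omega_i-\sum_ja_{ij}\omega_j .$$
Without disturbances and noise, \eqref{obs} is exact and the filter output in \eqref{psi} equals $\mathcal I^r(d_i-w_i)$. By linearity, there is $\gamma_0\ge1$, depending only on the model and on $b,f$, such that in period $k$
\begin{equation}\label{meas}
|\hat\xi_i(t_*)-\xi_i(t_*)|\le\gamma_0\delta_k,\qquad
|\psi_i(t)-\mathcal I^rw_i(t)|\le\gamma_0\delta_k,\quad t\le2.
\end{equation}
The first bound also holds at $t_*=t_{k+1}$. An $r$-th difference quotient of $\mathcal I^rw_i$ is an average of $w_i$. Hence
\begin{equation}\label{avg}
\Big|\bar w_i^j(t)-\int_{[0,1]^r}w_i\Big(t-2^{-j}\,\frac{s_1+\dots+s_r}r\Big)ds\Big|\le\epsilon_j\triangleq(r2^{j+1})^r\gamma_0\delta_k .
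\end{equation}
Fix an integer $J\ge0$, which is used only in the analysis, and put
\begin{equation}\label{eta}
\eta_k=2^{1-J}|c^k|+(r2^{J+1})^r\gamma_0\delta_k .
\end{equation}

A follower does not know how fast its neighbors move. The next lemma shows that its own rate $c_i^k$ is enough for estimation, because $w_i$ is monotone.

\begin{lemma}\label{lemE}
In a slot $l\le n$ of period $k$, let $t\in[0,1]$. Then $\hat w_i(t)\le w_i(t)+\eta_k$. If, in addition, $w_i(s)\ge a-c_i^k(t-s)$ for some real $a$ and all $s\in[0,t]$, then $\hat w_i(t)\ge a-\theta p_i^k-\eta_k$.
\end{lemma}

\begin{IEEEproof}
The function $w_i$ is nondecreasing, so \eqref{avg} gives $\bar w_i^j(t)\le w_i(t)+\epsilon_j$. The additional hypothesis extends to $s<0$, where $w_i(s)=w_i(0)$. Under it, \eqref{avg} also gives $\bar w_i^j(t)\ge a-c_i^k2^{-j}-\epsilon_j$. By \eqref{clip},
$$\min\{\bar w_i^j,\ \hat w_i^{j-1}+c_i^k2^{-j}\}\le\hat w_i^j\le\max\{\bar w_i^j,\ \hat w_i^{j-1}\}.$$
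Since $\epsilon_j$ is nondecreasing in $j$, induction shows that $\hat w_i^j(t)$ obeys the same two bounds as $\bar w_i^j(t)$. If $J_i\le J$, use them with $j=J_i$. If $J_i>J$, use them with $j=J$, together with $|\hat w_i^{J_i}-\hat w_i^J|\le c_i^k2^{-J}$.
\end{IEEEproof}

\begin{lemma}\label{lemR}
In period $k$, the following statements hold for $l=0,\dots,n$.

(i) $LD^l\le m^l+\eta_k\one$. Consequently, $0\le D^l\le Gm^l+\eta_kh$.

(ii) If $v\in\mathbf R^N$ and $\epsilon\ge0$ satisfy $v\le c^k+\epsilon h$ and $Lv\le m^l-2\theta p^k$, then $D^l\ge v-(\epsilon+\eta_k)h$.
\end{lemma}

\begin{IEEEproof}
We omit the indices $k$ and $l$.

(i) Whenever $d_i-w_i>m_i+\eta$, Lemma \ref{lemE} makes the argument of sat in \eqref{ramp} negative. Then $\dot d_i=0$, and $d_i-w_i$ cannot increase. As $d_i-w_i=(Ld)_i$ starts at zero, it never exceeds $m_i+\eta$. Multiplication by $G\ge0$ gives the second bound.

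(ii) Since $Lh=\one$, we may replace $v$ by $v-\epsilon h$ and assume $\epsilon=0$. Put $\mu=m-2\theta p$, which is nonnegative by \eqref{mbound}. Fix $\eta'>\eta$ and let $V(t)=tv-\eta'h$. Then $LV(t)\le\mu-\eta'\one$ on $[0,1]$, and every entry of $d(0)-V(0)$ is positive.

Suppose that $t'\in(0,1]$ is the first time at which $d_i=V_i$ for some $i$. For $0\le s\le t\le t'$, the inequality $v_i\le c_i$ yields
$$w_i(s)\ge(WV(s))_i\ge V_i(s)-\mu_i+\eta'\ge V_i(t)-\mu_i+\eta'-c_i(t-s).$$
Lemma \ref{lemE} with $a=V_i(t)-\mu_i+\eta'$ gives
$$m_i+\hat w_i(t)-d_i(t)\ge\theta p_i+(\eta'-\eta)-\big(d_i(t)-V_i(t)\big).$$
The right side exceeds $\theta p_i$ on a left neighborhood of $t'$. There $\dot d_i=c_i\ge\dot V_i$, so the positive function $d_i-V_i$ cannot fall to zero at $t'$. This contradiction shows that $D\ge V(1)$. Let $\eta'$ decrease to $\eta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm1}]
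In Steps 1--4 the triple $(A,B,C)$ is controllable and observable, and time is scaled so that $\lambda=(\ln2)/T$. Consider the vector Lyapunov function
\begin{equation}\label{lyap}
E^k=Gp^k\ge p^k .
\end{equation}
The letter $\gamma$ denotes constants that may change from line to line. They depend on the design and the graph, but not on $k$, $J$, the initial states or the disturbances.

{\it Step 1: The growth factor of $E^k$ is independent of the graph.} By Lemma \ref{lemR}(i), the residuals $R^l=m^l+\eta_k\one-LD^l$ are nonnegative. By \eqref{loads}, the $l$-th entry of $\xi_i(t_k)-((L\otimes I)\hat e)_i$ equals
$$\xi_{il}(t_k)-\hat\xi_{il}^k+R_i^l-R_i^0 .$$
The correction \eqref{corr} gives $|e_i(t_{k+1})-\Phi(e_i(t_k)-\hat e_i)|\le\gamma\delta_k$. Applying $L\otimes I$ and using \eqref{meas}, we obtain
\begin{equation}\label{xi}
|\hat\xi_i^{k+1}|\le|\Phi|\sum_{l=0}^nR_i^l+\gamma\eta_k .
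\end{equation}
In slot $n+1$, $w$ equals $Wp^k$ on $[1,2]$. Thus \eqref{avg} and \eqref{adapt} imply
\begin{equation}\label{q}
\big|q^{k+1}-\tfrac18(I+W)p^k\big|\le\eta_k .
\end{equation}
Insert \eqref{xi} and \eqref{q} into the definition of $p^{k+1}$ and multiply by $G$. Since $GR^l=Gm^l-D^l+\eta_kh$, Lemma \ref{lemG} yields
\begin{equation}\label{key}
E^{k+1}\le\tfrac14E^k+2|\Phi|\sum_{l=0}^n(Gm^l-D^l)+\gamma\eta_kh .
\end{equation}
From $D^l\ge0$ and \eqref{mbound} it follows that, whatever the gains are,
\begin{equation}\label{growth}
E^{k+1}\le\Lambda E^k+\gamma\eta_kh .
\end{equation}
Lemma \ref{lemR}(i) and \eqref{adapt} also bound the gains from above:
\begin{equation}\label{cup}
c^{k+1}\le8\Lambda E^k+4\Lambda\eta_kh .
\end{equation}

{\it Step 2: The gains overtake $E^k$ within a fixed number of periods.} Start from any period $j$. In this step, $\bar\eta$ denotes the largest $\eta_k$ among the periods under consideration. By \eqref{q},
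$$p^{k+1}\ge\tfrac18(I+W)p^k-\eta_k\one .$$
Iterating $N$ times and using Lemma \ref{lemG}, we get $p^{j+N}\ge\kappa8^{-N}E^j-\gamma\bar\eta h$. Now $c^{j+N+1}\ge p^{j+N}$, while \eqref{growth} gives $E^{j+N+1}\le\Lambda^{N+1}E^j+\gamma\bar\eta h$. Therefore
\begin{equation}\label{seed}
c^{j+N+1}\ge\rho_0E^{j+N+1}-\gamma\bar\eta h,\qquad \rho_0=\kappa8^{-N}\Lambda^{-N-1}>0 .
\end{equation}

Next suppose that $c^k\ge\rho E^k-\epsilon h$ for some $\rho>0$ and $\epsilon\ge0$. Let $\rho'=\min\{\rho,\frac12\}$ and $v=\rho'E^k$. Then $Lv=\rho'p^k\le m^0-2\theta p^k$, and Lemma \ref{lemR}(ii) gives $D^0\ge\rho'E^k-(\epsilon+\eta_k)h$. By \eqref{adapt} and \eqref{growth},
\begin{equation}\label{escal}
c^{k+1}\ge4\Lambda D^0\ge\min\{4\rho,2\}\,E^{k+1}-\gamma(\epsilon+\eta_k)h .
\end{equation}
Choose an integer $k_1\ge1$ with $4^{k_1}\rho_0\ge2$, and put $k_0=N+1+k_1$. For any $k\ge k_0$, apply \eqref{seed} with $j=k-k_0$, and then apply \eqref{escal} $k_1$ times. The result is
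\begin{equation}\label{clow}
c^k\ge2E^k-\gamma\bar\eta_kh,\qquad \bar\eta_k\triangleq\max_{k-k_0\le j\le k}\eta_j .
\end{equation}
The argument is restarted for each $k$, so this constant $\gamma$ does not grow with $k$.

{\it Step 3: Contraction.} Let $k\ge k_0$ and $v=G(m^l-2\theta p^k)$. By \eqref{mbound} and \eqref{clow}, $v\le\frac32E^k\le c^k+\gamma\bar\eta_kh$. Lemma \ref{lemR}(ii) gives
$$Gm^l-D^l\le2\theta E^k+\gamma\bar\eta_kh,\qquad l=0,\dots,n.$$
By \eqref{const}, $4(n+1)|\Phi|\theta\le\frac1{12}$. Substitution into \eqref{key} yields
\begin{equation}\label{contr}
E^{k+1}\le\tfrac13E^k+\gamma\bar\eta_kh,\qquad k\ge k_0 .
\end{equation}

{\it Step 4: Choice of $J$.} Define the finite quantities
$$X_k=\max_{j\le k}2^j(|E^j|+|c^j|),\qquad H_k=\max_{j\le k}2^j\eta_j .$$
For $k\ge k_0$, \eqref{contr} gives $2^{k+1}|E^{k+1}|\le\frac23\,2^k|E^k|+\gamma H_k$. The first $k_0$ periods are covered by \eqref{growth}, and the gains by \eqref{cup}. Hence
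$$X_k\le\gamma_1(X_0+H_k),$$
where $\gamma_1$ is independent of $J$. On the other hand, \eqref{eta} gives
$$H_k\le2^{1-J}X_k+(r2^{J+1})^r\gamma_0\max_{j\le k}2^j\delta_j .$$
Fix $J$ with $\gamma_12^{1-J}\le\frac12$. From now on the constants may depend on this $J$. We obtain
\begin{equation}\label{disc}
|E^k|+|c^k|\le\gamma\Big(2^{-k}X_0+\max_{j\le k}2^{j-k}\delta_j\Big),\qquad
X_0\le\gamma(|e(0)|+|z(0)|+\delta_0).
\end{equation}

In period $k$ we have $|\dot d_i|\le\max\{c_i^k,p_i^k\}$. This bounds the slot inputs, the vectors $\hat e_i$ and the correction \eqref{corr}. Also $q^k\le E^k$ and $|e(t_k)|\le|G|(\frac12|p^k|+\gamma_0\delta_k)$. It follows that, for $t$ in period $k$,
$$|e(t)|+|u(t)|+|z(t)|\le\gamma(|E^k|+|c^k|+\delta_k).$$
By causality we may take the disturbances and the noise to vanish after time $t$. Then $2^{j-k}\delta_j\le2\|\delta\|_{\lambda,t}$ for $j\le k$, and \eqref{disc} proves \eqref{main}.

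{\it Step 5: Stabilizable and detectable agents.} In Kalman coordinates,
$$A=\begin{bmatrix}A_1&*&*\\0&A_2&*\\0&0&A_3\end{bmatrix},\qquad
B=\begin{bmatrix}B_1\\B_2\\0\end{bmatrix},\qquad
C=\begin{bmatrix}0&C_2&C_3\end{bmatrix},$$
where $(A_2,B_2,C_2)$ is controllable and observable, and $A_1+\lambda I$ and $A_3+\lambda I$ are Hurwitz. If the middle block is absent, take $u_i=0$.

The third components of the errors are not affected by the inputs, so they satisfy a bound of the form \eqref{main}. They enter the second components only as additional disturbances and noise. Steps 1--4 therefore give \eqref{main} for the second components, $u$ and $z$. The first components are the states of stable filters with matrix $A_1$ driven by these signals, and they satisfy such a bound as well.

{\it Step 6: Necessity.} Take one follower and $\delta=0$. Then \eqref{goal} forces $e(t)\to0$ from every initial state, so $(A,B)$ is stabilizable. If $v$ is unobservable, adding $\ee^{At}v$ to a solution gives another solution with the same measurement and input. Hence $\ee^{At}v\to0$, and $(C,A)$ is detectable.
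\end{IEEEproof}

\begin{remark}
The bound \eqref{main} excludes parameter drift, and it leaves no residual error when $\delta(t)\to0$. More generally, the upper limits of $|e|$, $|u|$ and the gains are at most $M\limsup_{t\to\infty}\delta(t)$, whatever happened earlier. The constant $M$ depends on the graph, and the value produced by the proof is at least exponential in $N$. No claim of good transient performance is made.
\end{remark}

\begin{remark}
The gain $c_i^k$ is an amplitude. The slope of \eqref{ramp} and the number $J_i$ of difference quotients are determined by $c_i^k/p_i^k$. Under noise this ratio is finite in each period, but we do not claim that it is uniformly bounded. For controllable and observable agents with $\delta=0$, one may let $J\to\infty$ in Steps 1 and 2. This gives $c^k\le8\Lambda^NE^{k-N}$ and $p^k\ge\kappa8^{-N}E^{k-N}$ for $k\ge N$. The ratio is then bounded independently of the initial conditions.
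\end{remark}

\subsection{Global Robustness Margins}

Since \eqref{main} is linear and has no offset, it can be used in a small-gain argument. Below, the protocol and the graph are as in Theorem \ref{thm1}. A solution means a locally bounded solution on $[0,\infty)$.

\begin{corollary}\label{cor1}
Suppose that the disturbances and the noise depend on the trajectory in such a way that
$$\delta(t)\le\delta_e(t)+\frac1{2M}\big\|\,|e|+|u|\,\big\|_{\lambda,t}$$
for a locally bounded signal $\delta_e\ge0$. Then every solution satisfies \eqref{main} with $\delta_e$ and $2M$ in place of $\delta$ and $M$.
\end{corollary}

\begin{IEEEproof}
Multiply \eqref{main} by $\ee^{\lambda t}$ and take the supremum over a finite horizon. The trajectory-dependent term on the right is at most half of the left side.
\end{IEEEproof}

Corollary \ref{cor1} covers a small error in $A$ common to all agents, small individual errors in $B$ and $C$ in \eqref{agents}, and small time variations of the weights. It also covers additive unmodeled dynamics from $u$ to $y$ whose impulse response $\Delta$ has small $\int_0^\infty\ee^{\lambda t}|\Delta(t)|dt$.

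The next corollary treats timing errors. Time is measured in the unit of the protocol.

\begin{corollary}\label{cor2}
Suppose that the protocol of follower $i$ receives $C\xi_i(t+\beta_i(t))+\nu_i(t)$, where $\beta_i$ is measurable and $t+\beta_i(t)\ge0$. Suppose also that its output $\tilde u_i$ is applied as $u_i(t)=\tilde u_i(t-\alpha_i)$, with $\tilde u_i=0$ before time zero. There are $\bar\tau,M'>0$, depending only on the design and the graph, such that if $0\le\alpha_i\le\bar\tau$ and $|\beta_i(t)|\le\bar\tau$, then every solution satisfies
$$|e(t)|+|u(t)|\le M'\big[\ee^{-\lambda t}(|e(0)|+|z(0)|)+\|\delta\|_{\lambda,t+T}\big].$$
\end{corollary}

\begin{IEEEproof}
Let $\bar\tau\le\frac12$ and $\tilde e_i(t)=e_i(t)+B\int_{t-\alpha_i}^t\tilde u_i\,ds$. Then $(\tilde e,\tilde u)$ is a solution of the nominal closed loop, with the additional disturbance and noise
$$-AB\int_{t-\alpha_i}^t\tilde u_i\,ds,\qquad C\big[\xi_i(t+\beta_i(t))-((L\otimes I)\tilde e(t))_i\big].$$
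Both are at most $\gamma\bar\tau$ times the supremum of $|\tilde e|+|\tilde u|+\delta$ on $[t-2\bar\tau,t+\bar\tau]\cap[0,\infty)$. Only the second involves times after $t$. The protocol reads no measurement during a correction interval, so the noise may be set to zero there. On the horizon $[0,kT)$, the additional terms therefore involve only times in that horizon.

Put $Y_k=\sup_{t<kT}\ee^{\lambda t}(|\tilde e(t)|+|\tilde u(t)|)$. By \eqref{main},
$$Y_k\le\gamma\Big(|e(0)|+|z(0)|+\sup_{t<kT}\ee^{\lambda t}\delta(t)\Big)+\gamma\bar\tau Y_k .$$
Choose $\bar\tau$ with $\gamma\bar\tau\le\frac12$, take $k$ with $t<kT\le t+T$, and return to the variables $e$ and $u$.
\end{IEEEproof}

This includes input delays, delayed or sampled relative measurements, and constant clock offsets. A clock that is late by $\alpha_i$ corresponds to $\beta_i=\alpha_i$. The margin $\bar\tau$ is the same for all initial conditions and all disturbance sizes.

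\section{Linearly Robust Protocols for Strongly Connected Graphs}

We now remove the leader. The agents \eqref{agents} are indexed by $1,\dots,N$ with $N\ge2$, all of them run the protocol, and $\mathcal G$ is strongly connected. In Definition \ref{def1}, $e$ is now the stack of the differences $x_i-x_1$. The common trajectory is not required to stay bounded.

\begin{theorem}\label{thm2}
Let $(A,B)$ be stabilizable and $(C,A)$ detectable. A protocol, that is, one deterministic causal rule common to all agents, can be linearly robust on the class of strongly connected graphs if and only if $A$ has no eigenvalue with positive real part. The condition is already necessary for the class of connected undirected regular graphs with equal weights.
\end{theorem}

\begin{IEEEproof}
{\it Necessity.} Suppose that a linearly robust protocol exists and that $A$ has an eigenvalue with positive real part. Give every agent the same protocol state $z^0$.

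First take two agents that observe each other. Let $x_1(0)=x_2(0)$, $\omega=0$ and $\nu_1=\nu_2=y$, where $y$ is any continuous signal. By symmetry and uniqueness, $x_1=x_2$ at all times, so both agents measure exactly $y$. Let $M$ be the constant of this graph. Then \eqref{goal} shows that the rule itself satisfies
\begin{equation}\label{opgain}
|u_i(t)|\le M\Big(|z^0|+\sup_{s\le t}|y_i(s)|\Big)
\end{equation}
for every continuous input $y_i$, and hence in every network.

Next take two complete graphs on $S$ vertices each, joined by a perfect matching, with all weights $1/S$. Let $\delta=0$, and give the agents in each half a common initial state. By symmetry and uniqueness, the states within each half remain equal. If $\zeta$ is the difference between the halves, the agents measure $\pm C\zeta/S$. Thus $\dot\zeta=A\zeta+Bv$, where, by \eqref{opgain},
$$|v(t)|\le\frac{2M|C|}S\sup_{s\le t}|\zeta(s)|+2M|z^0| .$$
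For large $S$, Lemma \ref{lemU} provides an initial state for which $\zeta$ is unbounded. This contradicts \eqref{goal}.

{\it Sufficiency.} We use a periodic linear protocol of the type in \cite{zhao}. A disturbance common to all agents affects neither $e$ nor $y$. As in Step 5 above, we may therefore assume that $(A,B,C)$ is controllable and observable. Take periods of length $T=2$ with no slots, compute $\hat\xi_i(t_k)$ by \eqref{obs}, and apply \eqref{corr} with $\hat e_i=\frac12\hat\xi_i(t_k)$. With $\mathcal A=[a_{ij}]$,
$$\Big|x(t_{k+1})-\Big(\frac{I+\mathcal A}2\otimes\ee^{2A}\Big)x(t_k)\Big|\le\gamma\delta_k .$$
The stochastic matrix $(I+\mathcal A)/2$ is irreducible and has a positive diagonal. By the Perron--Frobenius theorem, its eigenvalue $1$ is simple and all others lie in the open unit disc. The spectral radius of $\ee^{2A}$ is at most one. Hence the induced recursion for $e(t_k)$ is exponentially stable. Within period $k$, $|e|+|u|\le\gamma(|e(t_k)|+\delta_k)$, and \eqref{goal} follows by causality.
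\end{IEEEproof}

\begin{remark}
The obstruction is caused by ignorance of the graph. For $C=I$, the linear protocol of \cite{li2010}, tuned to a given strongly connected graph, satisfies \eqref{goal} on that graph even for unstable $A$. Theorem \ref{thm2} thus differs from the result of \cite{barkai}, which concerns the internal instability of diffusively coupled linear time-invariant systems with common unstable dynamics. Without a leader, an agent cannot tell a common measurement error from a large disagreement seen through a weak link. With a leader, Lemma \ref{lemR}(i) stops the common push at a finite level. If one agent of a strongly connected network is designated to apply no input, Theorem \ref{thm1} applies again.
\end{remark}

\section{Design Example}

Consider a minimal realization of
$$g(s)=\frac{s-1}{(s-2)(s^2+1)} .$$
These agents are exponentially unstable, nonminimum-phase and of relative degree two. Here $n=3$, $r=2$, $T=12$, $b=f=1$, and the filter in \eqref{psi} is
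$$\mathcal F(s)=\frac{(s-2)(s^2+1)}{s^3(s-1)} .$$
Theorem \ref{thm1} gives \eqref{main} with $\lambda=(\ln2)/12$ on every graph satisfying Assumption 2. By Theorem \ref{thm2}, no protocol for these agents is linearly robust on all strongly connected graphs.

To see the adaptation at work, let each of $N$ followers observe all other agents with weight $1/N$. Let $\delta=0$, and let the followers start from equal states. Then $L\one=\one/N$, and Lemma \ref{lemR} with $J\to\infty$ gives
$$\min\{c_i^k,\ (1-2\theta)Np_i^k\}\le D_i^0\le Np_i^k .$$
By \eqref{adapt}, the gain grows by a factor of at least $4\Lambda$ per period while $c_i^k\le(1-2\theta)Np_i^k$. At the same time, $c_i^{k+1}\le4\Lambda(N+1)p_i^k$ always holds. Each follower thus finds the factor $N$ between its measurement and its true error, without knowing $N$.

\section{Conclusion}

For identical stabilizable and detectable linear agents on a fixed graph, with normalized relative output measurements and a common clock, we have characterized when a communication-free, fully distributed protocol can satisfy an exponential input-to-state bound that is linear in the disturbances and the noise. When a leader reaches all followers, this is always possible, and it yields graph-dependent robustness margins valid for all initial conditions. On the class of strongly connected graphs, a deterministic rule common to all agents can do so exactly when the agents are not exponentially unstable. It remains open whether the common clock can be removed from Theorem \ref{thm1}, and how small the constant $M$ can be made as a function of the graph.

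\end{document}
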